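# On the Hardness of Minimization with Tree-Structured Supermodularity via the Graph Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimizing a submodular function plus supermodular pairwise terms supported on a forest. Kawahara, Iyer and Bilmes proved this problem NP-hard by encoding vertex cover with two families of large penalties. We give a proof that uses no penalties and no feasibility argument. The bilinear form of a graph Laplacian is already an instance of the problem, and an edge-by-edge inequality shows that its minimum is minus the size of a maximum cut. The same instance also gives hardness for spanning paths and for Potts potentials.

## 1 Introduction

Submodular functions can be minimized in polynomial time [2], and so can arbitrary pairwise energies on a forest. Kawahara, Iyer and Bilmes [7] studied sums of the two, which let an image segmentation model combine smoothness with repulsion across detected boundaries. Their main theorem [7, Theorem 1] says that minimizing such a sum is NP-hard.

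Their proof, the only one of this statement that we know, starts from vertex cover. It gives each vertex two variables, a device also familiar from roof duality [8]. One family of large penalties makes the two variables complementary, and a second enforces the covering constraints. Related hardness results concern submodular minimization under explicit constraints: Iwata and Nagano [6] require exactly one element from each of a set of disjoint pairs (see also [5, Section 6.1]), and Qian et al. [11, Appendix C] allow at most one element from each block of a partition. A route through such results needs both their reduction and a further step that replaces the constraints by penalties.

Our contribution is the observation that no constraint needs to be enforced. Let $L$ be the Laplacian of a graph, and consider $\boldsymbol y^\top L\boldsymbol z$ on binary vectors. Its off-diagonal part is submodular, its diagonal part is supermodular on a matching, and its minimum is minus the size of a maximum cut. The only outside result we use is the NP-hardness of maximum cut, which takes the place of the NP-hardness of vertex cover in [7].

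We keep from [7] the use of two variables per vertex, joined by a supermodular edge. The link between maximum cut and bilinear optimization is also known. It underlies the hardness results of Poljak and Rohn [9], Rohn [12], and Alon and Naor [1]. The value of our minimum can be derived from the incidence-matrix identity of Hendrickx and Olshevsky [4, Proposition 2.1]. Punnen et al. [10, Section 1] record that a binary quadratic maximization problem can be made bilinear by a large penalty, and directly if its matrix is positive semidefinite. What we add is the use of the Laplacian's sign pattern to prove the theorem of [7].

Section 2 states and proves the theorem and compares the two arguments. Section 3 gives two variants, which the main proof does not need, and Section 4 concludes.

**Notations and Preliminaries:** We identify a subset of a finite set $\mathcal V$ with its characteristic vector $\boldsymbol x\in\{0,1\}^{\mathcal V}$. A function $f$ is *submodular* when
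$$f(\mathcal S)+f(\mathcal T)\ge f(\mathcal S\cup\mathcal T)+f(\mathcal S\cap\mathcal T)\qquad(\mathcal S,\mathcal T\subseteq\mathcal V).$$
Sums of submodular functions are submodular. The monomial $-x_ix_j$ is submodular: if one of $\mathcal S,\mathcal T$ contains $\{i,j\}$ then so does their union, and if both do then so does their intersection. We write $[P]$ for the indicator of a statement $P$.

For a simple graph $G=(U,A)$ and $\boldsymbol y\in\{0,1\}^U$, let $\operatorname{cut}(\boldsymbol y)$ be the number of edges $uv\in A$ with $y_u\ne y_v$. Computing $\operatorname{maxcut}(G)=\max_{\boldsymbol y}\operatorname{cut}(\boldsymbol y)$ is NP-hard [3].

## 2 Hardness with Tree-Structured Supermodularity

An instance consists of a forest $(\mathcal V,\mathcal E)$, a submodular function $f$ on $\mathcal V$, and a potential $\psi_{ij}:\{0,1\}^2\to\mathbb R_{\ge0}$ for each forest edge. The problem is
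$$
\min_{\boldsymbol x\in\{0,1\}^{\mathcal V}}E(\boldsymbol x),\qquad E(\boldsymbol x)=f(\boldsymbol x)+\sum_{(i,j)\in\mathcal E}\psi_{ij}(x_i,x_j). \tag{1}
$$
Each potential must be strictly supermodular:
$$
\psi_{ij}(0,0)+\psi_{ij}(1,1)>\psi_{ij}(1,0)+\psi_{ij}(0,1). \tag{2}
$$
For example, $c\,x_ix_j$ is an admissible potential whenever $c>0$.

**Theorem 1** (Kawahara, Iyer and Bilmes [7])**.** *Minimizing (1) is NP-hard. This holds even when the forest is a perfect matching, $f$ is an explicit sum of pairwise terms, and all coefficients are integers of absolute value at most $|\mathcal V|$.*

*Proof.* Let $G=(U,A)$ be an instance of maximum cut, with isolated vertices deleted. Take two binary variables $y_v,z_v$ for each $v\in U$, and set
$$
E(\boldsymbol y,\boldsymbol z)=\sum_{uv\in A}(y_u-y_v)(z_u-z_v)
=\underbrace{-\sum_{uv\in A}(y_uz_v+y_vz_u)}_{f}\;+\;\sum_{v\in U}\underbrace{\deg(v)\,y_vz_v}_{\psi_v}. \tag{3}
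$$
The right side is an instance of (1) of the stated kind, on the matching $\{(y_v,z_v):v\in U\}$, and it can be written down in polynomial time. For every edge,
$$
(y_u-y_v)(z_u-z_v)\ \ge\ -|y_u-y_v|,
$$
with equality when $\boldsymbol z=\boldsymbol 1-\boldsymbol y$. Summing gives $\min_{\boldsymbol z}E(\boldsymbol y,\boldsymbol z)=-\operatorname{cut}(\boldsymbol y)$, so $\min E=-\operatorname{maxcut}(G)$. □

**Comparison with the Earlier Proof.** In the present notation, the objective in [7] is
$$
\sum_{v\in U}y_v+C\sum_{uv\in A}(1-y_u)z_v+C\sum_{v\in U}[y_v=z_v],
$$
with the edges oriented arbitrarily. Besides checking that this has the form (1), that argument has three steps:

1. Choose a sufficiently large constant, $C\ge|U|$.
2. Identify the labelings on which both penalties vanish with the vertex covers.
3. Show that a labeling which violates either penalty cannot beat the best cover.

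In the proof above, a single inequality replaces these steps. It holds for all labelings and uses only $|z_u-z_v|\le1$. There is no constant to choose and no division into feasible and infeasible labelings. In particular, we never need to show that a minimizer satisfies $\boldsymbol z=\boldsymbol 1-\boldsymbol y$.

## 3 Spanning Trees and Potts Potentials

The hardness theorem in [7] is stated for forests, while the model there is introduced on a spanning tree. Our instance covers this case as well.

**Corollary 2.** *Minimizing (1) is NP-hard when $(\mathcal V,\mathcal E)$ is a path through all of $\mathcal V$.*

*Proof.* Write $U=\{1,\dots,n\}$ and extend the matching to the path $y_1,z_1,y_2,z_2,\dots,y_n,z_n$. Give each new edge the potential $z_vy_{v+1}$, and subtract the same monomial from $f$. The new potentials are admissible, $f$ remains submodular, and $E$ is unchanged. □

In segmentation, pairwise terms are often Potts potentials, which charge a fixed nonnegative amount for disagreement or for agreement. After rescaling and adding a constant, the objective (3) takes this form. In particular, $f$ may be taken nonnegative, as it is in the instances of [7].

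**Corollary 3.** *Minimizing (1) is NP-hard when $f$ is the cut function of an unweighted bipartite graph, $\mathcal E$ is a perfect matching, and each $\psi_{ij}$ is a positive integer multiple of $[x_i=x_j]$.*

*Proof.* For binary $a,b$ we have $[a\ne b]=a+b-2ab$ and $[a=b]=1-a-b+2ab$. Expanding, and using $\sum_v\deg(v)=2|A|$, gives
$$
\sum_{uv\in A}\bigl([y_u\ne z_v]+[y_v\ne z_u]\bigr)+\sum_{v\in U}\deg(v)\,[y_v=z_v]\;=\;2|A|+2E(\boldsymbol y,\boldsymbol z),
$$
since the linear terms cancel. The first sum is the cut function of a bipartite graph, and it is submodular because it consists of linear terms and negative quadratic monomials. The left side is therefore an instance of the required kind. Its minimum is $2|A|-2\operatorname{maxcut}(G)$. □

## 4 Conclusions

The NP-hardness of submodular minimization with added supermodular terms on a forest follows from reading the form $\boldsymbol y^\top L\boldsymbol z$ in two ways. Grouped by the signs of its coefficients, it is a submodular function plus supermodular terms on a matching. Grouped by edges, it has minimum $-\operatorname{maxcut}(G)$. Regrouping the same form gives hardness for spanning paths and for Potts potentials.
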